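# Learning Probabilistic Circuits with Feedback from a Single Output Wire

Claude

*Autonomous unpublished manuscript*

## Abstract

We study value injection queries for probabilistic circuits that contain cycles. The learner fixes any set of wires, lets the others reach equilibrium, and sees one output wire. We show that Boolean reversible circuits of constant fan-in, that is, all positive binary Markov random fields of bounded degree, can be learned with a number of queries polynomial in the size, the inverse accuracy and the inverse of the least gate probability. No assumption on depth, topology or decay of correlations is needed. The running time, in contrast, has a sharp phase transition. For Ising circuits of fan-in $k\ge3$ with couplings bounded by $\beta$ and bounded fields, there is a nonadaptive polynomial time algorithm when $(k-1)\tanh\beta<1$, and learning is **NP**-hard when $(k-1)\tanh\beta>1$. Finally, we show that $2^{n^{\Omega(1)}}$ queries are necessary if the alphabet has three symbols or if reversibility is dropped.

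**Keywords:** value injection queries, probabilistic circuits, feedback, Markov random fields, computational phase transitions

## 1. Introduction

Many networks can be manipulated in more places than they can be observed. A biologist may suppress or overexpress chosen genes and still measure only one phenotype. Angluin et al. (2009b) modeled this situation by **value injection queries**. Angluin et al. (2009a) extended the model to probabilistic gates and gave a polynomial time algorithm for acyclic Boolean circuits of constant fan-in and logarithmic depth.

The networks that motivate the model usually have feedback, and acyclicity is essential to these algorithms. They read a gate by fixing its inputs and watching its value through a test path to the output. With feedback, the inputs of a gate may be the very wires that carry its value to the output. The only positive result we know for cyclic networks in this model concerns independent cascades and uses queries that return exact probabilities (Angluin et al., 2008).

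We consider circuits observed in equilibrium, and mainly those whose dynamics satisfy detailed balance. These are Markov random fields. When all wires are observed, such fields can be learned efficiently at every temperature (Bresler, 2015; Klivans and Meka, 2017), and it suffices to observe a bounded set of wires, chosen by the learner, in each sample (Hamilton et al., 2017). All these algorithms look at a wire in order to learn its neighborhood. Our learner sees the same single wire in every query.

In Sections 2 and 3 we give the model and the tools that we cite. In Section 4 we prove the lemma that replaces test paths: if a wire affects the output in just one experiment, then its whole gate can be computed from small variations of that experiment. In Section 5 we deduce that polynomially many queries suffice to predict all $3^n$ experiments on a Boolean reversible circuit (Theorem 7). In Sections 6 and 7 we show that, for Ising circuits, the boundary of polynomial time learnability is the uniqueness threshold of the regular tree (Theorems 10 and 11). In Section 8 we show that Theorem 7 fails for three symbols (Theorem 16) and for irreversible Boolean circuits (Theorem 17).

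The same threshold governs approximate counting in antiferromagnetic systems (Weitz, 2006; Sly, 2010; Sly and Sun, 2014) and influence maximization in a known Ising model (Chen and Mossel, 2024). Risteski and Vuong (2026) give a phase transition for learning to sample. We use Weitz's tree and Sly's gadget, and the outline of our reduction follows Theorem 19 of Angluin et al. (2009a). A new difficulty is that the reduction must answer the learner's queries. It therefore needs circuits that have long-range correlations arbitrarily close to the threshold and yet allow efficient inference under every experiment.

## 2. Model

### 2.1 Circuits with Feedback

A **circuit** $C$ has a set $W$ of $n$ wires, an output wire $z$ and a finite alphabet $\Sigma$. Each wire $w$ has a set of **inputs** $N(w)\subseteq W\setminus\{w\}$ and a **gate** $g_w$ that maps each assignment of the inputs to a distribution on $\Sigma$. Cycles are allowed. The **fan-in** is the largest size of a set $N(w)$. The circuit is **$\tau$-soft** if every gate always gives every symbol probability at least $\tau>0$. It is **Boolean** if $\Sigma=\{0,1\}$, and then we identify a distribution with the probability of 1.

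### 2.2 Experiments and Behavior

An **experiment** is a map $e:W\to\Sigma\cup\{*\}$. A wire is **free** if it is mapped to $*$ and **fixed** otherwise. We write $e|_{T=a}$ for $e$ with its entries on $T$ replaced by $a$.

Under $e$, the circuit repeatedly chooses a free wire uniformly at random and redraws its value from its gate. For a soft circuit this chain has a unique stationary distribution. Let $C(e)$ be the distribution of $z$ under it. A **value injection query** on $e$ returns an independent sample from $C(e)$. Equilibrium interpretations of this kind appear in Heckerman et al. (2000) and Lauritzen and Richardson (2002).

For a Boolean circuit, the **influence** of $w$ in $e$ is
$$\mathrm{Inf}(w,e)=\bigl|C(e|_{w=1})-C(e|_{w=0})\bigr|.$$
If this is at least $\eta$, then $e$ is an **$\eta$-witness** for $w$. Every experiment is a 1-witness for $z$.

### 2.3 Reversible Circuits

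A soft circuit is **reversible** if its chain, with all wires free, satisfies detailed balance. Equivalently, there is a distribution $\mu$ on $\Sigma^W$ such that each $g_w$ is the conditional distribution of $x_w$ given all other wires. The stationary distribution under $e$ is then $\mu(\cdot\mid e)$.

For **Ising circuits** we rename the symbol 0 as $-1$. These are the reversible circuits with
$$\mu(x)\propto\exp\Bigl(\sum_{\{u,v\}}J_{uv}x_ux_v+\sum_u h_ux_u\Bigr).$$
The $J_{uv}$ are **couplings** and the $h_u$ are **fields**. Let $\mathcal I(k,\beta,H)$ be the class with fan-in at most $k$, $|J_{uv}|\le\beta$ and $|h_u|\le H$. Its members are $\tau$-soft for $\tau=e^{-2(H+k\beta)}/2$.

### 2.4 Example

Take an Ising circuit whose graph is the path $z,u,w$. The only input of $w$ is $u$, and once $u$ is fixed, $w$ has no effect on the output. The same happens in every reversible circuit, because dependence between wires is symmetric. Thus no gate other than that of $z$ can be read by fixing its inputs.

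### 2.5 The Learning Problem

The learner is given $W$, $z$, the parameters of the class, and $\varepsilon,\delta>0$. It **$\varepsilon$-approximately learns** $C$ if, with probability at least $1-\delta$, it outputs $C'$ such that $C(e)$ and $C'(e)$ are within statistical distance $\varepsilon$ for every experiment $e$. Our algorithms output reversible circuits of fan-in at most $k$. Our lower bounds hold for hypotheses of any form.

## 3. Preliminary Results

**Lemma 1** *Let $C$ be a $\tau$-soft Boolean reversible circuit. If the wires of $T$ are free in $e$, then $C(e)$ is the average of $C(e|_{T=y})$ over $y\in\{0,1\}^T$, with weights $\mu(x_T=y\mid e)\ge\tau^{|T|}$. Also, $|C(e)-C(e|_{w=0})|\le\mathrm{Inf}(w,e)$ for all $e$ and $w$.*

**Proof** The first claim is the law of total probability. The bound on the weights follows from the chain rule, since the probability of a symbol on one wire given any other wires is an average of gate probabilities. For the last claim, $C(e)$ lies between $C(e|_{w=0})$ and $C(e|_{w=1})$. ■

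Let $\|U\|$ denote the sum of the absolute values of the coefficients of a polynomial $U$. The **torus** is the set of complex points whose coordinates all have modulus 1.

**Lemma 2** *If $U$ and $V$ are polynomials in at most $t$ variables, of degree at most 2 in each, then $\|U\|\,\|V\|\le16^t\max|UV|$, where the maximum is over the torus.*

**Proof** The Mahler measure $\mathcal M(U)$ is the geometric mean of $|U|$ on the torus. It is multiplicative and at most $\max|U|$. Mahler (1962) shows that $\|U\|\le2^d\mathcal M(U)$, where $d$ is the sum of the degrees in the separate variables. ■

We use three standard facts about Ising circuits. They hold for arbitrary fields and under every experiment.

- **(F1)** If all couplings are nonnegative, increasing functions of the wires are nonnegatively correlated (Fortuin et al., 1971).
- **(F2)** On a tree, the influence of one wire on another is at most the product of $\tanh|J|$ along the path between them. Equality holds if there are no fields and no other fixed wires. Indeed, the values on the path form a Markov chain, and $\frac12|\tanh(h+J)-\tanh(h-J)|\le\tanh|J|$.
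- **(F3)** If the fan-in is at most 3 and all $|J|\le1/10$, the dynamics mix in time $O(n\log n)$, and every function $f$ satisfies $\mathrm{Var}f\le2\sum_v\mathbb E\,\mathrm{Var}(f\mid x_{W\setminus v})$. Both statements follow by path coupling, since $3\tanh(1/10)<1/2$ (Levin and Peres, 2017, Chapters 13–15).

**Lemma 3** *Let $e,e'$ be experiments on an Ising circuit that have the same free wires and differ only on a set $D$ not containing $z$. For every $r\ge1$,*
$$|C(e)-C(e')|\le\sum_P\prod_{uv\in P}\tanh|J_{uv}|,$$
*where $P$ ranges over the simple paths from $z$ that have length $r$, or are shorter and end in $D$.*

**Proof** We may assume $z$ is free. By Weitz (2006), in the form for general two-spin systems (Zhang et al., 2011), $C(e)$ is the root marginal of the tree of self-avoiding walks from $z$. This tree inherits its couplings, fields and fixed values from the circuit, and has further fixed leaves that are the same for $e$ and $e'$. The root marginal is an average over values of the free nodes at depth $r$, so it suffices to compare any two ways of fixing those nodes. Change the differing nodes one at a time and apply (F2). ■

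## 4. Witness Experiments

The output probability is a ratio of two polynomials that are affine in a weight placed on each wire. Equality of two such ratios is a quadratic condition in each weight, and a quadratic is determined by three values. A Boolean wire offers exactly three settings: 0, 1 and $*$. The next lemma makes this observation quantitative. It is related in spirit to the uniqueness theorem of Bolker (1966) for quotients of measures, which conditions on arbitrary events.

Put $\kappa=80/\tau^4$. For a distribution $p$ on $\{0,1\}^T$ and $a\in\{0,1,*\}^T$, let $p(a)$ be the probability of agreeing with the fixed entries of $a$.

**Lemma 4** *Let $|T|=t$ and $w\in T$. Let $p,p'$ be distributions on $\{0,1\}^T$ with all probabilities at least $\tau^t$, and let $f,f':\{0,1\}^T\to[0,1]$. Define $F(a)=\mathbb E_p[f\mid a]$ and $F'(a)=\mathbb E_{p'}[f'\mid a]$. Suppose that $|F(a)-F'(a)|\le\zeta$ for all $a$, and that $|F(a|_{w=1})-F(a|_{w=0})|\ge\eta$ for some $a$. Then for every assignment $y$ to $T\setminus\{w\}$,*
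$$\eta\,\bigl|p(w=1\mid y)-p'(w=1\mid y)\bigr|\le\kappa^t\zeta.$$

**Proof** Take a variable $X_v$ for each $v\in T$, and let
$$A=\sum_yp(y)f(y)X^y,\qquad B=\sum_yp(y)X^y.$$
Define $A',B'$ from $p',f'$ in the same way, and put
$$G=AB'-A'B=\sum_{y,y'}p(y)p'(y')\bigl(f(y)-f'(y')\bigr)X^{y+y'}.$$
For bits $i,j$ we have
$$X_v^{i+j}=X_v+(1-X_v)[i=j=0]+(X_v^2-X_v)[i=j=1].$$
Multiplying these identities over $v$ expresses $G$ as a linear combination of the numbers $p(a)p'(a)(F(a)-F'(a))$. On the torus the coefficients have total modulus at most $5^t$, so $|G|\le5^t\zeta$ there.

Write $A=A_0+X_wA_1$, and likewise for $B,A',B'$. Write $G=G_0+X_wG_1+X_w^2G_2$. Each $G_i$ is a Fourier coefficient of $G$ in $X_w$, so $|G_i|\le5^t\zeta$ on the torus. Let
$$U=A_0B_1-A_1B_0,\qquad V=B_0'B_1-B_1'B_0.$$
Substituting $X_w=-B_0/B_1$, which makes $B$ vanish, gives the polynomial identity
$$UV=B_1^2G_0-B_0B_1G_1+B_0^2G_2.$$
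On the torus $|B_0|+|B_1|\le1$, and hence $|UV|\le5^t\zeta$. By Lemma 2,
$$\|U\|\,\|V\|\le80^t\zeta.\tag{1}$$

Take the $a$ in the hypothesis on $\eta$, and let $a_i=a|_{w=i}$. Add the coefficients of $U$ over the monomials in which $X_v$ has exponent $2a(v)$ for every $v\ne w$ that $a$ fixes. The sum is $p(a_0)p(a_1)(F(a_0)-F(a_1))$. Thus $\|U\|\ge\tau^{2t}\eta$.

For an assignment $y$ to $T\setminus\{w\}$, the coefficient of $X^{2y}$ in $V$ is
$$p(y,1)p'(y,0)-p(y,0)p'(y,1)=p(y,*)\,p'(y,*)\bigl(p(w=1\mid y)-p'(w=1\mid y)\bigr).$$
Thus $\|V\|$ is at least $\tau^{2t}$ times the difference to be bounded. The lemma follows from (1). ■

We apply the lemma as follows. Given $e$ and $T$, let $p$ be the distribution of $x_T$ under $e|_{T=*}$, and let $f(y)=C(e|_{T=y})$. We call $(p,f)$ the **local pair** of $e$ and $T$. By Lemma 1, $p\ge\tau^{|T|}$ and $F(a)=C(e|_{T=a})$.

**Lemma 5** *Let $C$ be a $\tau$-soft Boolean reversible circuit of fan-in at most a constant $k$. Given an $\eta$-witness $e$ for $w$, we can find, with probability at least $1-\delta$, a gate with at most $k$ inputs that is within $\xi$ of $g_w$ on every assignment. The procedure makes*
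$$n^{2k}\tau^{-O(k)}(\eta\xi)^{-2}\log(n/\delta)$$
*nonadaptive queries, each differing from $e$ on at most $2k+1$ wires, and runs in time polynomial in this number.*

**Proof** Let $\zeta=\eta\xi/(3\kappa^{2k+1})$. For each $S\subseteq W\setminus\{w\}$ of size at most $2k$, put $T=S\cup\{w\}$ and estimate every $C(e|_{T=a})$ to within $\zeta/3$. Hoeffding's inequality gives the stated number of queries.

Search a grid for a pair $(p',f')$ with $p'\ge\tau^{|T|}$ whose values $F'(a)$ are all within $2\zeta/3$ of the estimates. The dimension is constant, and $F'$ is $\tau^{-O(k)}$-Lipschitz in $(p',f')$. A grid of polynomial size therefore contains such a pair, near the local pair.

Let $q_S(x)=p'(w=1\mid x_S)$ for the pair found. By Lemma 4, $q_S$ is within $\xi/3$ of the corresponding conditional probability of the local pair. If $S\supseteq N(w)$, that conditional probability is $g_w$.

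Now find $S$ of size at most $k$ such that $|q_{S\cup S'}-q_S|\le2\xi/3$ everywhere, for every $S'\subseteq W\setminus\{w\}$ of size at most $k$. The set $N(w)$ passes this test. If $S$ passes, taking $S'=N(w)$ shows that $|q_S-g_w|\le\xi$. Return $q_S$. ■

Lemma 4 also shows that witnesses spread from a wire to its inputs.

**Lemma 6** *There is a constant $c=c(k,\beta,H)\in(0,1]$ with the following property. In a circuit of $\mathcal I(k,\beta,H)$, if $e$ is an $\eta$-witness for $w$ and $v\in N(w)$, then some experiment that differs from $e$ only on $N(w)\cup\{w\}$ is a $(c|J_{vw}|\eta)$-witness for $v$.*

**Proof** Let $(p,f)$ be the local pair of $e$ and $T=N(w)\cup\{w\}$. Under $p'$, let $v$ be an independent fair coin, and let the other wires be distributed as $p(\cdot\mid v=-1)$. Let $f'(y)=f(y|_{v=-1})$. Then $p'\ge\tau^{|T|}$ and $F'(a)=F(a|_{v=-1})$. By Lemma 1, Lemma 4 applies with $\zeta=\max_a\mathrm{Inf}(v,e|_{T=a})$.

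For $y$ with $y_v=1$, the two conditional probabilities in Lemma 4 are $g_w(y)$ and $g_w(y|_{v=-1})$. Both lie in $[\tau,1-\tau]$ and their log-odds differ by $4|J_{vw}|$, so they differ by at least $2\tau|J_{vw}|$. We may take $c=2\tau\kappa^{-(k+1)}$. ■

## 5. Learning Boolean Reversible Circuits

**Theorem 7** *For every constant $k$ there is an algorithm that $\varepsilon$-approximately learns every $\tau$-soft Boolean reversible circuit with $n$ wires and fan-in at most $k$, using*
$$n^{2k+7}\,\tau^{-O(k)}\,\varepsilon^{-4}\log(n/\delta)$$
*value injection queries.*

The algorithm maintains a set $K$ of wires, containing $z$, whose gates are known to within $\xi$. We set
$$\eta=\frac{\varepsilon}{5n},\qquad\xi=\frac{\tau\eta}{8n4^k}.$$
An experiment is **closed** if it fixes every wire outside $K$. For any $e$, let $e^K$ be the closed experiment that agrees with $e$ on $K$ and is 0 elsewhere.

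### 5.1 Building the Circuit $C_K$

Write $\ln\mu(x)=\sum_S\alpha_S\prod_{v\in S}x_v$. The log-odds of $g_w$ equal $\sum_{S\ni w}\alpha_S\prod_{v\in S\setminus w}x_v$. Hence, if $\alpha_S\ne0$, then $S\subseteq N(w)\cup\{w\}$ for every $w\in S$.

Clip each estimated gate to $[\tau,1-\tau]$. Its log-odds then have error at most $2\xi/\tau$. By Möbius inversion, the estimated gate of $w\in K$ gives an estimate of $\alpha_S$ with error at most $2^{k+1}\xi/\tau$, for each $S\ni w$ of size at most $k+1$.

For such an $S$ meeting $K$, put $\hat\alpha_S=0$ if some wire of $S\cap K$ gives the estimate 0, and otherwise let $\hat\alpha_S$ be any one of the estimates. All other $\hat\alpha_S$ are 0. Let $M_K$ be the reversible circuit with these coefficients.

Among the sets that meet $K$, at most $2n2^k$ have $\alpha_S\ne0$ or $\hat\alpha_S\ne0$. Their total error is at most $\eta/2$. The sets disjoint from $K$ contribute only a constant under a closed experiment. So under such an experiment the two circuits give each assignment the same probability up to a factor $e^{\pm\eta}$, and
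$$|M_K(e)-C(e)|\le\eta\quad\text{for every closed }e.\tag{2}$$

Let $C_K$ keep only the coefficients $\hat\alpha_S$ with $S\subseteq K$. It is reversible and can be built in polynomial time. Each of its wires depends only on inputs of its estimated gate, so its fan-in is at most $k$. Since $C_K(e)=M_K(e^K)$,
$$|C_K(e)-C(e^K)|\le\eta\quad\text{for every }e.\tag{3}$$

### 5.2 The Algorithm

Learn the gate of $z$ by Lemma 5 and set $K=\{z\}$. Then repeat the following step.

Search exhaustively for a wire $w\notin K$ and a closed experiment $e$ in which $w$ has influence at least $3\eta$ in $M_K$. This uses no queries. If the search succeeds, then $e$ is an $\eta$-witness for $w$ in $C$, by (2). Learn $g_w$ by Lemma 5 and add $w$ to $K$. If the search fails, output $C_K$.

### 5.3 Correctness

There are at most $n$ calls to Lemma 5. Giving each failure probability $\delta/n$ yields the stated query bound.

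Suppose that all calls succeed. At termination, (2) shows that every wire outside $K$ has influence at most $5\eta$ in $C$ in every closed experiment. Changing the wires outside $K$ to 0 one at a time gives
$$|C(e)-C(e^K)|\le5(n-1)\eta$$
for closed $e$. By Lemma 1, any $C(e)$ is an average over closed experiments that agree with $e$ on $K$, so this bound holds for all $e$. With (3) we obtain $|C(e)-C_K(e)|\le\varepsilon$. This proves Theorem 7. ■

### 5.4 Running Time

Only the search for witnesses takes more than polynomial time. Here are two settings in which it can be avoided at every temperature.

**Corollary 8** *For constant $k$, the circuits of Theorem 7 can be learned in time polynomial in $n$, $1/\tau$, $1/\varepsilon$ and $\log(1/\delta)$ in each of the following senses.*

1. *The learner may submit a hypothesis and receive an experiment on which its error exceeds $\varepsilon$, if there is one. Fewer than $n$ such counterexamples are needed.*
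2. *The learner may draw experiments from an arbitrary distribution, and must have error at most $\varepsilon$ on a set of experiments of probability at least $1-\varepsilon$.*

**Proof** To test an experiment $e$, move from $e$ to $e^K$ one wire at a time, and at each step estimate the influence of the wire being changed to within $\eta$. An estimate of at least $3\eta$ gives an $\eta$-witness for a new wire, which we add to $K$. If there is no such estimate, Lemma 1 and (3) give $|C(e)-C_K(e)|\le4(n-1)\eta+\eta\le\varepsilon$.

In the first setting, test each counterexample. In the second, test $O(\varepsilon^{-1}\log(n/\delta))$ fresh experiments for each $K$, and stop if none yields a new wire. ■

**Corollary 9** *For all constants $k$ and $\beta$, the circuits of $\mathcal I(k,\beta,0)$ with nonnegative couplings can be $\varepsilon$-approximately learned in polynomial time by queries that each fix at most $2k+1$ wires.*

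**Proof** For these circuits, the influence of a wire is largest when all other wires are free (Ding et al., 2023, Theorem 1.1). Estimate these influences to within $\eta$, and let $K$ contain the wires with estimate at least $2\eta$. Learn their gates by Lemma 5. Every other wire has influence at most $3\eta$ in every experiment, so the argument of Section 5.3 applies. ■

## 6. Polynomial Time below the Threshold

**Theorem 10** *Let $k\ge3$, $\beta$ and $H$ be constants with $(k-1)\tanh\beta<1$. There is a nonadaptive algorithm that $\varepsilon$-approximately learns $\mathcal I(k,\beta,H)$ in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof** Choose $r=O(\log(2/\varepsilon))$ with $k(k-1)^{r-1}\tanh^r\beta\le\varepsilon/4$. With $c$ from Lemma 6, put $\eta_0=\varepsilon(c/k)^r/24$. Then $1/\eta_0$ is polynomial in $1/\varepsilon$.

For each wire $v$ within distance $r$ of $z$, let $\omega(v)$ be the largest product of $|J|$ along a simple path of length at most $r$ from $z$ to $v$. Start from an experiment that fixes every wire and apply Lemma 6 along that path. We obtain a $(c^r\omega(v))$-witness for $v$ with at most $(k+1)r$ free wires.

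Any experiment that agrees with this witness on $z$, on its free wires and on their inputs gives $v$ the same influence. These are at most $s=(k+1)^2r+1$ wires. Hence, with probability at least $1-\delta/2$, a list of $\lceil3^s\ln(2n/\delta)\rceil$ uniformly random experiments contains such a witness for every $v$. This list plays the role of the universal set of Angluin et al. (2009a).

For every wire and every listed experiment, estimate the influence to within $\eta_0$, and make the queries of Lemma 5 with witness strength $\eta_0$ and the accuracy $\xi$ of Section 5. Allow total failure probability $\delta/2$. Let $K$ contain the wires with some estimated influence at least $2\eta_0$. It contains $z$, and its gates are known to within $\xi$. Output $C_K$.

Every $v\notin K$ within distance $r$ has $\omega(v)\le3\eta_0c^{-r}$. There are at most $2k^r$ paths of length at most $r$ from $z$. For closed $e$, Lemma 3 therefore gives
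$$|C(e)-C(e^K)|\le\varepsilon/4+2k^r\cdot3\eta_0c^{-r}=\varepsilon/2.$$
Lemma 1 extends this bound to every $e$, and (3) completes the proof. ■

## 7. Hardness above the Threshold

**Theorem 11** *Let $k\ge3$ and $(k-1)\tanh\beta>1$. There is a constant $H$ such that, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no algorithm $\varepsilon$-approximately learns $\mathcal I(k,\beta,H)$ with $\delta=1/4$ in time polynomial in $n$ and $1/\varepsilon$. This holds even when all couplings and fields are nonnegative.*

We build a chain of switches that transmits a signal well when the injected values encode a maximum cut of a graph, and badly unless they encode a nearly maximum cut. We may lower $\beta$ slightly and assume it is rational. Put $b=\min(\beta,1/10)$ and $\theta=\tanh b$. All couplings in this section are nonnegative.

### 7.1 Networks

A **network** is an Ising circuit with two distinguished wires, its **ends**. Under an experiment that leaves the ends free, let $Z_{st}$ be the total weight of the assignments with end values $s,t$. The **effective coupling** is
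$$j=\frac14\ln\frac{Z_{++}Z_{--}}{Z_{+-}Z_{-+}},$$
which is nonnegative by (F1). If an end is fixed, put $j=0$. The **gain** is $\tanh j$. Summing over the interior wires replaces the network by an edge of coupling $j$ and fields on its ends. By (F2), the influence of one end on the other is at most the gain.

The network is **balanced** under the experiment if its ends are free and $Z_{st}=Z_{-s,-t}$. In that case no fields arise.

We use the following **series rule**: the gain of networks in series is at most the product of their gains. If all are balanced, equality holds and the result is balanced. Indeed, couplings $j_1,j_2$ that meet at a wire with field $h$ give
$$e^{4j}=\frac{\cosh2h+\cosh2(j_1+j_2)}{\cosh2h+\cosh2(j_1-j_2)}.$$
This is largest at $h=0$, where $\tanh j=\tanh j_1\tanh j_2$.

### 7.2 Hubs

The assumption on $\beta$ enters only through the gadget of Sly (2010) and Sly and Sun (2014). We use Definition 6 and Lemma 9 of Cai et al. (2016), applied to the antiferromagnetic Ising model without fields. After negating one side of their bipartite graph and using the symmetry between the two signs, the statement is as follows.

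*There is a constant $u\in(0,1)$ such that for every $t$ one can sample, in time polynomial in $t$, a graph of maximum degree at most $k$ with $t$ **terminals** of degree at most $k-1$. With probability at least $3/4$ over the graph, the terminal values under couplings $\beta$ and no fields have distribution*
$$\psi(x)\cdot\frac12\sum_{s=\pm1}\prod_i\frac{1+usx_i}2,\qquad\text{where }\psi(x)=\psi(-x)\in[1-u/2,\,1+u/2].\tag{4}$$

We call such a graph a **block**. Inference in a large block may be hard, so we connect many very small ones.

**Lemma 12** *There is a constant $c_0\in(0,1)$ such that for every $R\ge2$ one can construct, in time polynomial in $R$ and with probability at least $3/4$, a circuit in $\mathcal I(k,\beta,0)$, called a **hub**, with the following properties.*

1. *It has a root $o$ and $R$ ports, all of degree at most $k-1$, and $\mathbb E[x_ox_i]\ge c_0$ for every port $i$.*
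2. *It is a binary tree of blocks of size $O(\log R)$, and edges between blocks join only parents and children.*

**Proof** Take a complete binary tree of depth $d=\lceil\log_2R\rceil$. Put a copy of one block with $3t+1$ terminals at each node. Join adjacent blocks by a matching of $t$ pairs of terminals, with coupling $\beta$, using each terminal at most once. The root is an unused terminal of the top block. The ports are unused terminals of distinct leaf blocks.

By (4), the distribution of all terminal values is the marginal of a distribution with an extra sign $s_B$ for each block, whose weights are
$$\prod_B\Bigl(\psi(x_B)\prod_{i\in B}\frac{1+us_Bx_i}2\Bigr)\prod_{\text{matched }i,i'}e^{\beta x_ix_{i'}}.$$

Consider adjacent blocks $B,B'$. Sum the factors involving their $2t$ mutually matched terminals over the values of those terminals. The result is $\cosh^t\beta\,(1+s_Bs_{B'}u^2\tanh\beta)^t$, multiplied by a number in $[1/4,9/4]$ that comes from the two factors $\psi$. Negating all remaining variables on one side of this tree edge changes the sign of $s_Bs_{B'}$ and preserves every other factor. Therefore
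$$\Pr[s_B\ne s_{B'}]\le9\Bigl(\frac{1-u^2\tanh\beta}{1+u^2\tanh\beta}\Bigr)^t.$$
Choose $t=O(\log 2d)$ so that this is at most $u^2/(16d)$. The block size is polynomial in $t$, and hence $O(\log R)$. The signs of the top block and any given leaf block differ with probability at most $u^2/16$.

Condition on all variables except $x_o$ and a port $x_i$. These two are then independent. The conditional mean of each, multiplied by the sign of its block, is at least $(u-u/2)/(1-u^2/2)\ge u/2$. Hence $\mathbb E[x_ox_i]\ge u^2/4-2u^2/16=u^2/8$. Let $c_0$ be a positive rational below this value. ■

### 7.3 Stages

There is a constant $\alpha\in(0,1)$ such that it is **NP**-hard to find, in a cubic graph, a cut of at least $1-\alpha$ times the maximum size (Alimonti and Kann, 2000). Fix a cubic graph with $m$ edges and maximum cut $M\ge m/2$. Asymptotic notation refers to $m\to\infty$.

A **core** has a variable wire $x_v$ with field $H$ for each vertex $v$, and two wires $c_i,d_i$ without fields for each edge $i$. The wire $d_i$ has coupling $b$ to $c_i$ and to the variables of the two endpoints of $i$. An experiment $e$ defines a cut $x^e$ by reading each free variable as $+1$. Put
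$$\rho=(\tanh b\,\tanh2b)^2,\qquad\lambda=\rho\alpha/4,\qquad\phi(s)=(1-\rho)m+\rho s.$$
Choose $H\ge1$ so that $\pi=e^{6b-2H}$ satisfies $50\pi\le\lambda$. Let $\chi(e)$ be the variance of $\sum_ic_i$ in an isolated core under $e$.

**Lemma 13** *If $e$ fixes the variables to a maximum cut and fixes nothing else, then $\chi(e)=\phi(M)$. If $e$ is any experiment with $\mathrm{cut}(x^e)<(1-\alpha)M$, then $\chi(e)\le(1-\lambda)\phi(M)$.*

**Proof** Given the variables $x$, the $c_i$ are independent. If $c_i$ and $d_i$ are both free, the conditional variance of $c_i$ is 1 when edge $i$ is cut and $1-\rho$ otherwise. This proves the first claim. If either wire is fixed, the conditional variance is at most $1-\theta^2\le1-\rho$. So in all cases $\mathrm{Var}(\sum c_i\mid x)\le\phi(\mathrm{cut}(x))$.

A free variable equals $-1$ with probability at most $\pi$, given all other wires. Thus $\mathbb E\,\phi(\mathrm{cut}(x))\le\phi(\mathrm{cut}(x^e))+2m\pi$. Changing one of the $2m/3$ variables changes $\mathbb E[\sum c_i\mid x]$ by at most 6. By (F3), this conditional mean has variance at most $2\cdot(2m/3)\cdot36\pi=48m\pi$. The law of total variance gives
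$$\chi(e)\le\phi(M)-\rho\alpha m/2+50m\pi\le\phi(M)-\lambda m\le(1-\lambda)\phi(M).\qquad■$$

A **stage** is a network made of two cores and two complete binary trees of depth $D=\lceil\log_22m\rceil$. The trees have couplings $b$ and no fields, and their roots are the ends. Each of the $2m$ wires $c_i$ is joined to its own leaf $\ell_i$ in the first tree and its own leaf $\ell_i'$ in the second, with a rational coupling $\gamma=\Theta(\theta^{2D}/m^3)$. The first core uses leaves in the left halves of the trees, and the second uses the corresponding leaves in the right halves. All degrees are at most 3, and the ends have degree 2.

The **intended** experiment fixes, in every stage, the variables of the first core to a maximum cut and those of the second to its negation. It fixes nothing else. An experiment is **poor** if $\mathrm{cut}(x^e)<(1-\alpha)M$ in every core. Put $g=2\gamma^2\theta^{2D}\phi(M)$. This tends to 0, and $1/g$ is bounded by a polynomial in $m$.

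**Lemma 14** *Under the intended experiment a stage is balanced and has gain $(1+o(1))g$. Under every poor experiment its gain is at most $(1-\lambda+o(1))g$, uniformly in the experiment.*

**Proof** Under the intended experiment, exchanging the two halves and negating all free wires preserves weights. So the stage is balanced.

Take any experiment with the ends free. Let $\mathbb E_{st}$ denote expectation with the couplings $\gamma$ removed and the ends set to $s,t$. The two trees and the two cores are then independent. Let $Y=\sum c_i\ell_i$ and $Y'=\sum c_i\ell_i'$. Up to terms depending on at most one of $s$ and $t$, $\ln Z_{st}$ equals
$$\ln\mathbb E_{st}e^{\gamma(Y+Y')}=\gamma\,\mathbb E_{st}(Y+Y')+\frac{\gamma^2}2\mathrm{Var}_{st}(Y+Y')+O(\gamma^3m^3).$$
Apart from the error, the only term that depends on both ends is
$$\gamma^2\mathrm{Cov}_{st}(Y,Y')=\gamma^2\sum_{i,i'}\mathrm{Cov}(c_i,c_{i'})\,\mathbb E_s[\ell_i]\,\mathbb E_t[\ell'_{i'}].$$
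Let $\iota_i=(\mathbb E_+\ell_i-\mathbb E_-\ell_i)/2$, and define $\iota'_i$ similarly. Then
$$j=\gamma^2\sum_{i,i'}\mathrm{Cov}(c_i,c_{i'})\,\iota_i\iota'_{i'}+O(\gamma^3m^3).$$
The error is $O(g/m)$. By (F1) and (F2), every $\iota_i$ and $\iota_i'$ lies in $[0,\theta^D]$, and all equal $\theta^D$ when the trees are free. By (F1) the covariances are nonnegative, and their sum is the sum of $\chi$ over the two cores. Lemma 13 completes the proof. ■

### 7.4 Switches

Let $r$ be a constant, to be chosen later. A **link** consists of $r$ stages in series, with an edge of coupling $b$ between consecutive stages and at each end. Put $\bar g=\theta^{r+1}g^r$. By the series rule, under the intended experiment a link is balanced and has effective coupling $(1+o(1))\bar g$. Under a poor experiment its effective coupling is at most $((1-\lambda)^r+o(1))\bar g$.

A **switch** consists of two copies of a hub with $R=\lfloor c_0^2/\bar g\rfloor$ ports, and $R$ links whose ends are corresponding ports of the two hubs. The ends of the switch are the two roots. Its size $n_1$ is polynomial in $m$.

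Sum over the interiors of the links. This leaves fields on the ports and couplings $j_i$ between corresponding ports $x_i,x_i'$. Put $\Lambda=\sum j_i$ and $X=\sum j_ix_ix_i'$. Up to terms depending on at most one end, $\ln Z_{st}=\ln\mathbb E_{st}e^X$. Here the hubs are independent, carry the induced fields, and have their roots set to $s,t$.

Since $|X|\le\Lambda$, the effective coupling of the switch is at most $\Lambda$. So for large $m$, its gain under a poor experiment is at most
$$g_0=2(1-\lambda)^r.$$

Under the intended experiment there are no induced fields, the switch is balanced, and $\Lambda=(1+o(1))c_0^2$. Lemma 12 gives $\mathbb E_{++}X=-\mathbb E_{+-}X\ge c_0^2\Lambda$. By Jensen's inequality and Hoeffding's lemma,
$$\ln\mathbb E_{++}e^X\ge c_0^2\Lambda,\qquad\ln\mathbb E_{+-}e^X\le-c_0^2\Lambda+\Lambda^2/2.$$
The effective coupling is therefore at least $c_0^2\Lambda-\Lambda^2/4\ge c_0^4/2$ for large $m$. Put $g_1=\theta\tanh(c_0^4/2)$. This constant does not depend on $r$, while $g_0$ tends to 0 as $r$ grows.

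### 7.5 The Reduction

Join $L$ switches in series by edges of coupling $b$. Let the output $z$ be the first end and let $y$ be the last. The circuits $C_0$ and $C_1$ give $y$ the fields 0 and 1 respectively. For large $m$, both belong to $\mathcal I(k,\beta,H)$.

Under the intended experiment the chain, without the field on $y$, is balanced and has gain at least $g_1^L$. So the output probabilities of $C_0$ and $C_1$ differ by at least $g_1^L\tanh(1)/2$. With $\varepsilon=g_1^L/6$, no hypothesis is within $\varepsilon$ of both.

The two circuits behave identically when $y$ is fixed. By Lemma 1 and the series rule,
$$|C_0(e)-C_1(e)|\le\mathrm{Inf}(y,e)\le g_0^L\quad\text{for every poor }e.$$

Suppose a learner runs in time $Q=(n/\varepsilon)^a$. Choose $r$ so that $g_0\le g_1^a/2$. Then $Qg_0^L\le(6Ln_1)^a2^{-L}$, which is at most $1/10$ for some $L=O(\log m)$. For this $L$, $Q$ is polynomial in $m$.

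Couple the runs of the learner on $C_0$ and $C_1$. They separate on a poor query with probability at most $1/10$. If they never separate, at least one of them fails, and that has probability at most $1/2$. So with probability at least $2/5$, the run on $C_0$ makes a query that is not poor. Such a query displays a cut of size at least $(1-\alpha)M$.

It remains to answer queries to $C_0$ in polynomial time. An isolated stage satisfies (F3), and each of the four values of its ends has probability bounded below by a constant. By simulating its dynamics with the ends free, we can estimate its four weights $Z_{st}$, up to a common factor, to any inverse polynomial relative error. Replace each stage by its estimated table. Each link is now a path, which we reduce to one edge.

The remaining graph has a tree decomposition of width $O(\log m)$. Within a switch, each bag holds a block, its parent, and their copies in the other hub. Consecutive switches are joined by single edges. Dynamic programming therefore computes the output probability in polynomial time. Relative error $\zeta$ in each table changes the result by $O(n\zeta)$, so the whole run can be simulated to within statistical distance $1/10$.

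We do not know $M$, so we try each value between $m/2$ and $m$, stop each run at its time bound, and keep the largest cut seen. With constant probability its size is at least $(1-\alpha)M$. Repetition gives $\mathbf{NP}\subseteq\mathbf{BPP}$, which proves Theorem 11. ■

## 8. Non-Boolean and Irreversible Circuits

Angluin et al. (2009a) show that test paths fail over three symbols. With feedback, every algorithm fails. Both constructions below hide a key in a circuit whose readout is disabled by the injections that could expose the key. This idea comes from tamper-resistant circuits (Ishai et al., 2006).

**Lemma 15** *Let $C_s$ be circuits indexed by keys $s$, let $F_0$ map experiments to output distributions, and let $\pi<1/40$. Suppose there is a relation "$e$ unlocks $s$" such that:*

1. *each experiment unlocks at most a fraction $\pi$ of the keys;*
2. *if $e$ does not unlock $s$, then $C_s(e)$ is within distance $\pi$ of $F_0(e)$;*
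3. *for each $s$ there is an experiment $e_s$ with $C_s(e_s)$ at distance at least $1/8$ from $F_0(e_s)$.*

*Then learning these circuits with $\varepsilon=1/20$ and $\delta=1/2$ requires $\Omega(1/\pi)$ queries.*

**Proof** Choose $s$ uniformly. A run of $Q$ queries against $F_0$ is independent of $s$. By conditions 1 and 2, it can be coupled to agree with the run against $C_s$ except with probability $2Q\pi$. If one hypothesis is within $1/20$ of both $C_s$ and $C_{s'}$, then conditions 2 and 3 force $e_s$ to unlock $s'$. So any hypothesis is correct for at most a fraction $\pi$ of the keys. The probability of success is at most $(2Q+1)\pi$. ■

**Theorem 16** *For every fixed alphabet of size at least 3, learning $n^{-O(1)}$-soft reversible circuits of fan-in 6 with $\varepsilon=1/20$ and $\delta=1/2$ requires $2^{\Omega(\sqrt n)}$ queries.*

**Proof** We use both Boolean and ternary wires. Any wire can be given a larger alphabet by splitting one symbol into copies that share its weight equally, and this gives the learner nothing new.

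Let $N=m^2$ and $\nu=1/(20N)$. Let $P$ be the symmetric stochastic $2\times2$ matrix with off-diagonal entries $\nu$. The circuit has three kinds of wires:

- Boolean key wires $x_1,\dots,x_m$;
- Boolean relay wires $a_0=z,a_1,\dots,a_N$;
- ternary wires $u_1,\dots,u_N$, one at each site of an $m\times m$ grid.

Write $b_i=[u_i\ne0]$, and fix a site $o$ in the first column. For $s\in\{0,1\}^m$, the weight of an assignment in $C_s$ is the product of the following factors.

- Each grid edge whose endpoints have different bits $b$ contributes $\nu$.
- Row $j$ contributes $1/2$ if $x_j\ne s_j$ and its last site has $b=1$.
- Each $i$ contributes $P^2(a_{i-1},a_i)$ if $u_i=0$, and $P(a_{i-1},c)P(c,a_i)$ if $u_i=1+c$ with $c\in\{0,1\}$.
- There is one factor $P(a_N,b_o)$.

The fan-in is at most 6 and the circuit is $n^{-O(1)}$-soft. The essential property is that the third factor, summed over the symbols $u_i$ with a given bit $b_i$, equals $P^2(a_{i-1},a_i)$ for both values of that bit.

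Call an experiment **blocked** if it fixes a relay wire, or fixes some $u_i$ to 1 or 2. Consider the first such wire in the order $a_0,u_1,a_1,\dots$. By the property just noted, the output has distribution $P^{2i}(\cdot,a_i)$ if that wire is $a_i$, and $P^{2i-1}(\cdot,c)$ if it is $u_i=1+c$. This does not depend on $s$, and we let it be $F_0(e)$.

In an unblocked experiment, the output is $b_o$ passed through the channel $P^{2N+1}$. The bits $b$ form an Ising model with nonnegative couplings, with some sites fixed to 0 and none fixed to 1. After summing over the key wires, a 1 at the end of row $j$ has relative weight 1 if $x_j$ is fixed to $s_j$. Otherwise it has relative weight at most $3/4$, and we call the row **penalized**.

Let $q_0$ be the probability that $b_o=1$ when the whole last column is also fixed to 0. It does not depend on $s$. Let $F_0(e)$ be the distribution of a bit of mean $q_0$ passed through the channel. Say that $e$ unlocks $s$ if it fixes at least $3m/4$ key wires correctly. By Hoeffding's inequality, this holds for at most a fraction $e^{-m/8}$ of the keys.

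Suppose $e$ is unblocked and does not unlock $s$. Let $A$ be the set of sites joined to the last column by a path of 1s. Given $A$, its outer boundary and the rest of the last column are 0. The other sites are then distributed as they would be if $A$ were fixed to 0 as well. Two applications of (F1) give
$$q_0\le\Pr[b_o=1]\le q_0+\Pr[o\in A].$$

The all-zero assignment has weight 1, so $\Pr[o\in A]$ is at most the total weight of the assignments with $o\in A$. The assignments with exactly $t$ disagreeing edges have total weight at most $2(2N\nu)^t=2\cdot10^{-t}$. Those with $t\ge m/8$ contribute at most $3\cdot10^{-m/8}$.

If $t<m/8$, some column is constant. When $o\in A$, a path of 1s meets every column, so that column is all 1. More than $7m/8$ rows are constant, and hence all 1. More than $m/4$ rows are penalized, so more than $m/8$ penalties apply. These assignments contribute at most $3(3/4)^{m/8}$. Thus conditions 1 and 2 of Lemma 15 hold with $\pi=6(3/4)^{m/8}$.

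Finally, let $e_s$ fix the key wires to $s$ and nothing else. By symmetry $\Pr[b_o=1]=1/2$, while $q_0\le\sum_{t\ge1}10^{-t}=1/9$. The outputs are at distance at least $(1/2-1/9)(1-2\nu)^{2N+1}>1/8$. Since $n=\Theta(m^2)$, Lemma 15 gives the theorem. ■

**Theorem 17** *Learning $n^{-O(1)}$-soft Boolean circuits of fan-in 2 that need not be reversible, with $\varepsilon=1/20$ and $\delta=1/2$, requires $2^{\Omega(n)}$ queries.*

**Proof** Use the symbols $\pm1$ and put $\nu=m^{-3}$. To copy a wire **with noise** $q$ is to output a fair coin with probability $q$, and the value of that wire otherwise. For $s\in\{\pm1\}^m$, the circuit $C_s$ has these gates, where $v_0$ means $z$.

- The key wires $x_1,\dots,x_m$ are fair coins.
- For $1\le j\le m$, the wire $v_j$ copies $v_{j-1}$ with noise $\nu$ if $x_j=s_j$, and is a fair coin otherwise.
- The wire $y$ copies $z$ with noise $(2+v_m)\nu$.
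- The output $z$ copies $y$ with noise $\nu$.

Let $F_0$ be the behavior when the gate of $v_1$ is replaced by a fair coin. It does not depend on $s$. This is clear if $y$ or $z$ is fixed. Otherwise negating both is a symmetry of the modified dynamics, and the output is uniform. Say that $e$ unlocks $s$ if it fixes at least $m/2$ key wires and fixes none incorrectly. This holds for at most a fraction $2^{-m/2}$ of the keys.

Suppose $e$ does not unlock $s$. Run the original and modified dynamics from the infinite past with the same schedule and random choices. Trace the output back through alternating updates of $z$ and $y$. Each of these updates, with probability $\nu$, uses a coin regardless of its inputs. So the trace reads $v_m$ at most $1/\nu$ times in expectation.

A value of $v_m$ can differ between the two runs only if its own trace passes all $m$ key tests. This is impossible if a key wire is fixed incorrectly. Otherwise more than $m/2$ key wires are free. Given the schedule and the random choices at $y$ and $z$, each of these passes independently with probability $1/2$. Thus conditions 1 and 2 of Lemma 15 hold with $\pi=m^32^{-m/2}$.

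Let $e_s$ fix the key wires to $s$ and nothing else. In equilibrium,
$$\mathbb Ez=(1-\nu)\mathbb Ey,\qquad\mathbb Ey=(1-2\nu)\mathbb Ez-\nu\,\mathbb E[zv_m],$$
so $\mathbb Ez=-\frac{1-\nu}{3-2\nu}\mathbb E[zv_m]$. Let $d_0=\Pr[y\ne z]$ and $d_j=\Pr[v_j\ne v_{j-1}]$. Each disagreement is created and removed at equal rates, which gives
$$(1-\nu)d_0\le2\nu,\qquad(1-\nu)d_j\le d_{j-1}+2\nu.$$
Hence $\Pr[v_m\ne z]\le\sum_jd_j=O(m^2\nu)=o(1)$, and $\mathbb Ez=-1/3+o(1)$. The output is at distance $1/6-o(1)$ from uniform. Since $n=2m+2$, Lemma 15 gives the theorem. ■

## 9. Discussion and Open Problems

For Boolean reversible circuits of constant fan-in, feedback does not prevent learning from one output wire. Polynomially many queries suffice, and the only expensive step is finding experiments that expose new wires. For Ising circuits this step becomes intractable at the tree uniqueness threshold, although learning from fully observed samples remains easy there.

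Several questions are left open. We have not settled the critical case $(k-1)\tanh\beta=1$. The lower bounds of Section 8 use inverse polynomial softness, which Theorem 7 allows, and we do not know whether they persist for constant $\tau$. It would also be interesting to replace bounded fan-in by a bound on $\sum_v|J_{uv}|$, as is possible with full observations. Finally, our queries return equilibrium samples, and above the threshold the dynamics may take exponentially long to produce one. A natural next model would let the learner observe the output wire over a bounded period of time.
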